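# WHEN SPARSE SIGNATURES EXPLAIN AUDITING HARDNESS: A CONVERSE AND ITS FAILURE UNDER STOCHASTIC DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auditing an optimal policy can be expensive because there are many occupancies to tell apart, or because a change of behavior can hide in many places. Occupancy Rashomon capacity $C$ measures the first obstruction. The largest sparse-signature ratio $\sigma$ that the environment supports measures the second. We ask whether any other obstruction remains when the auditor must handle every optimal policy. In layered deterministic MDPs, none does: $\widetilde O(C\sigma^2)$ state queries identify the occupancy of a deterministic optimal policy at a constant multiple of the resolution. This bound is independent of the horizon and tight up to a factor $\log C$. Stochastic transitions reverse the answer. For every $\eta>0$, we construct MDPs of effective horizon $H$ in which $C$ and $\sigma$ are constant, yet auditing requires $H^{1-\eta}$ queries. Allowing $\sigma=O((\log\log H)^2)$ raises the cost to $\Omega(H)$, and we prove a matching $O(H)$ upper bound for every MDP of bounded capacity. A separation of $H^\eta$ against $H^{1-\eta}$ holds with polynomially many states. The results concern exactly optimal policies and known transitions.

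## 1 INTRODUCTION

An auditor who knows the environment, and knows that the deployed policy is optimal, may still need many queries to learn what the policy does. Anonymous (2027) identifies one cause. If $M$ policies have separated occupancies and at most $b$ of them depart from a common response at each state, identification costs $\Omega(M/b)$ queries. Large occupancy capacity is a second cause, since an observed action carries only a bounded number of bits. Suppose an environment has small capacity and contains no large sparse family anywhere among its optimal policies. Must it be easy to audit?

That paper leaves room for other hard families within a declared deployment class. The set of all optimal policies is more constrained, because responses at different states can be recombined freely. Sparse families can therefore be assembled even if no training pipeline produces them. For Boolean functions, the same freedom makes block sensitivity and query complexity polynomially equivalent. This suggests that the sparse-signature bound should have a converse.

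The answer depends on the dynamics. In a layered deterministic MDP, every optimal route has a small set of states whose actions approximately determine its occupancy. These sets give an audit with $\widetilde O(C\sigma^2)$ queries (Theorem 5).

With stochastic transitions, an environment can record weak, noisy traces of many decisions and let later decisions respond to the record. We use this to build environments of constant capacity in which the sparse-signature bound is constant for every class of optimal policies. Once the developer discloses a policy, a constant number of spot checks verifies the deployed occupancy. Without disclosure, identification takes $H^{1-\eta}$ queries (Theorem 7).

The exponent cannot exceed one. At bounded capacity and resolution $1/H$, the full optimal class of any MDP can be audited with $O(H)$ queries (Theorem 10). Hypothesis selection from ordinary rollouts gives $O(H^3)$.

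## 2 Related Work

We take occupancy capacity, the auditing task, and sparse signatures from Anonymous (2027); see also Shihab et al. (2026). Mutti et al. (2022) study covers of the occupancy space for policy compression. Given a cover, hypothesis selection estimates an occupancy to within $O(r)$ from $O((C+1)/r^2)$ samples (Yatracos, 1985), and Kale et al. (2026) attain the optimal approximation factor at this sample size. Each rollout sample costs $H$ queries in expectation. Converses for membership queries lose the logarithm of the class size (Hegedűs, 1995). For the full optimal class, that factor is at least the number of states that offer a choice.

Our parameter $\sigma$ is a metric version of fractional block sensitivity, whose dual is randomized certificate complexity (Aaronson, 2008; Tal, 2013; Gilmer et al., 2016). Lovett & Zhang (2023) study such certificates for bounded real functions. The polynomial equivalence for total Boolean functions is due to Nisan (1991) and Beals et al. (2001). It does not apply to approximate outputs, because rounding an occupancy can create arbitrarily large sensitivity. We adapt the querying loop of Beals et al. The new ingredient in our converse is the certificate bound of Lemma 4.

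The closest precedent for our lower bound is the approximate index function of Ben-David & Blais (2020), which builds on Gavinsky et al. (2019). With $m$ address bits, it has fractional block sensitivity $O(\log m)$ and query complexity $\Theta(\sqrt{m\log m})$, under a promise on a table of size $2^m$. The idea of a weakly biased address is theirs. Our construction needs no promise, is realized by a Markov process, and reaches constant sensitivity. Its hard prior is a form of broadcasting on a tree (Evans et al., 2000).

## 3 Auditing the Full Optimal Class

Fix a known finite MDP with initial law $\mu_0$, discount $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. For stationary policies, write

$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^{\pi}(s_t=s,a_t=a),\qquad \operatorname{dist}(\pi,\pi')=\mathrm{TV}(d^\pi,d^{\pi'}).$$

Let $D(\pi,\pi')$ be the set of states where the action distributions differ. An exact query at any chosen state $s$ returns $\pi(\cdot\mid s)$.

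A policy is optimal exactly when it uses optimal actions at the states it reaches. Any response that gives mass to a suboptimal action can thus be replaced by a fixed optimal action without changing the occupancy. We therefore delete all suboptimal actions. Let $\Pi$ contain all stationary policies on the remaining actions, and let $\Pi_{\det}$ contain the deterministic ones. Any system of nonempty action sets arises this way, by giving allowed actions reward one and other actions reward zero. Throughout, $\mathcal F$ is $\Pi$ or $\Pi_{\det}$.

**Definition 1 (Capacity and audit cost).** *The capacity $C(r)$ is the base-two logarithm of the least number of closed TV balls of radius $r$ that cover $\{d^\pi:\pi\in\mathcal F\}$. The audit cost $Q(r)$ is the least query budget of a randomized auditor that, for every $\pi\in\mathcal F$, estimates $d^\pi$ within TV distance $r$ with probability at least $2/3$.*

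At $r=1/H$, these are the notions of Anonymous (2027) with return tolerance zero.

**Definition 2 (Signature index).** *An $(M,b)$-star at radius $r$ consists of a background $\pi\in\mathcal F$ and policies $\pi_1,\dots,\pi_M\in\mathcal F$, with repetitions allowed, such that $\operatorname{dist}(\pi,\pi_i)>r$ for every $i$ and each state lies in at most $b$ of the sets $D(\pi,\pi_i)$. The signature index $\sigma(r)$ is the supremum of $M/b$ over such stars, or zero if there are none.*

The members of a star need not be separated from each other. The index therefore also counts searches in which many different triggers lead to the same behavior.

**Lemma 3 (Dual form and the two obstructions).**

1. *The index $\sigma(r)$ is the least $K$ with the following property. Every $\pi\in\mathcal F$ admits nonnegative state weights $w$, of total at most $K$, such that $w(D(\pi,\pi'))\ge1$ whenever $\pi'\in\mathcal F$ and $\operatorname{dist}(\pi,\pi')>r$.*
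2. *Every family of $M$ policies in $\mathcal F$ with pairwise distances greater than $2r$ and $b$-sparse signatures, $b\ge1$, satisfies $M/b\le\sigma(r)+1$.*
3. *We have $Q(r/2)\ge\sigma(r)/3$. For $\Pi_{\det}$ with at most $A\ge2$ actions per state, also $Q(r/2)\ge(C(r)-1)/\log_2A$.*

*Proof.* For a fixed background there are finitely many disagreement sets. After division by $b$, stars are the rational solutions of the fractional packing program for these sets. Linear programming duality gives part 1.

For part 2, assume $b<M$. The common response at each state is then used by some member, so the common responses form a policy in $\mathcal F$. At most one member lies within $r$ of it, and the others form a star.

For part 3, run an auditor with the same seed on $\pi$ and on a star member $\pi_i$. Their success balls are disjoint, so the run on $\pi$ queries $D(\pi,\pi_i)$ with probability at least $1/3$. Summing over $i$ gives $bQ(r/2)\ge M/3$. Finally, a maximal family with pairwise distances greater than $r$ has at least $2^{C(r)}$ members. A fixed seed yields at most $A^{Q(r/2)}$ outputs, each correct for at most one member. Hence $A^{Q(r/2)}\ge\frac23\,2^{C(r)}$. □

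Part 1 gives a verification procedure. Given a disclosed policy $\pi$, query $\lceil2\sigma(r)\rceil$ independent states drawn in proportion to $w$. A deployed policy farther than $r$ from $\pi$ is caught with probability at least $1-e^{-2}$.

## 4 Deterministic Dynamics: Capacity and Sparse Signatures Suffice

Call an MDP *layered* if its states split into $\mathcal S_0,\dots,\mathcal S_T$, it starts in $\mathcal S_0$, transitions advance one layer, and states in $\mathcal S_T$ are absorbing. Call it *deterministic* if the initial law and all transitions are point masses. The shortest-path grid has both properties.

In this section $\mathcal F=\Pi_{\det}$. Fix $r>0$ and put $C=C(r)$, $\sigma=\sigma(r)$, and $n=\lfloor6C\rfloor+1$.

**Lemma 4 (Occupancy certificate).** *In a layered deterministic MDP, every $\pi\in\Pi_{\det}$ has a set $X_\pi$ of at most $\sigma n\lceil\log_2(2n)\rceil$ states such that every $\pi'\in\Pi_{\det}$ agreeing with $\pi$ on $X_\pi$ satisfies $\operatorname{dist}(\pi,\pi')\le56r$.*

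The idea is that detours from a route can be taken independently. Small capacity therefore implies that $O(n)$ points on the route block every detour that matters. The dual weights then supply small cuts that force the route through those points. Appendix A.1 gives the proof.

**Theorem 5 (Converse to the sparse-signature bound).** *In a layered deterministic MDP, a deterministic auditor achieves*

$$Q(114r)\le2\sigma^2n\lceil\log_2(2n)\rceil=O\big(\sigma^2(C+1)\log(C+2)\big).$$

*Proof.* While two policies consistent with all responses are more than $114r$ apart, choose such a pair and query both certificates. When no such pair remains, output the occupancy of any consistent policy.

Let $\pi$ be deployed. In each round, one chosen policy $\pi'$ has $\operatorname{dist}(\pi,\pi')>57r$. Let $\pi''$ equal $\pi'$ on $X_{\pi'}$ and $\pi$ elsewhere. Lemma 4 gives $\operatorname{dist}(\pi',\pi'')\le56r$, so $\operatorname{dist}(\pi,\pi'')>r$.

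Since $\pi'$ agrees with all earlier responses, every state in $D(\pi,\pi'')$ is queried for the first time in this round. The policies $\pi''$ from the different rounds therefore form a star with $b=1$, and there are at most $\sigma$ rounds. □

Together with Lemma 3, this shows that capacity and signature index determine audit cost for bounded action sets, up to a polynomial and a constant change of resolution.

### 4.1 A matching family

**Proposition 6 (Both factors are necessary).** *For every $r\in(0,1/2]$ and integers $m,k\ge1$, there is a layered deterministic MDP with at most two actions per state for which*

$$C(r)\le m,\qquad \sigma(r)\le2k/r,\qquad Q(1/100)=\Omega(mk^2).$$

The construction places $m$ AND–OR formulas in series (Appendix A.2). Taking $r=1/11400$ shows that Theorem 5 is tight up to its logarithm.

## 5 What Changes Under Stochastic Dynamics?

**Theorem 7 (Hard audits without sparse signatures).** *Fix an integer $\alpha\ge1$ and $\eta\in(0,1)$. There are three families of layered MDPs, with at most two actions per state and $H\to\infty$, such that $C(1/H)\le\log_2(80\alpha)$ and the following bounds hold.*

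| Family | Index $\sigma(1/H)$ | Audit cost $Q(\alpha/H)$ | Number of states |
|---|---|---|---|
| (a) | $O(1)$ | $\ge H^{1-\eta}$ | $\le2^{H^\eta}$ |
| (b) | $O((\log\log H)^2)$ | $\Omega(H)$ | $2^{O(H^2)}$ |
| (c) | $\le H^\eta$ | $\ge H^{1-\eta}$ | $H^{O(1)}$ |

*All bounds hold for both $\Pi$ and $\Pi_{\det}$. Implied constants depend only on $\alpha$ and $\eta$.*

Thus no bound of the form $f(C,\sigma)\operatorname{polylog}|\mathcal S|$ holds for any function $f$, even with an arbitrary constant loss in resolution.

In the construction, each decision slightly biases a block of random bits. The environment remembers the block and forgets which coordinate was biased. The effects of policy changes on this record add in squares, which keeps $\sigma$ small. The record is still correlated with the decisions, and a final readout can use that correlation. An auditor must reproduce the correlation in order to interpret the readout.

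A *gadget of depth $T$* is a controlled chain with an initial law, $T$ layers of two-action states, and two exits labeled $\pm1$. Write $F(\pi)\in[-1,1]$ for its expected exit label.

**Definition 8 (Smooth concealing gadget).** *A $(K,R)$-gadget is a gadget with two priors $\mu_+,\mu_-$ on deterministic policies that satisfies the following conditions.*

- **(G1)** *Every stationary $\pi$ admits nonnegative state weights $w$ of total at most $K$ such that $(F(\pi)-F(\pi'))^2\le w(D(\pi,\pi'))$ for every stationary $\pi'$.*
- **(G2)** *For each sign $\xi$, drawing a policy from $\mu_\xi$ and running it yields exit $\xi$ with probability at least $0.9$.*
- **(G3)** *Every assignment $\tau$ of actions to $q$ states satisfies*
$$|\mu_+(\tau)-\mu_-(\tau)|\le\frac qR\big(\mu_+(\tau)+\mu_-(\tau)\big).$$

A single state whose action is the exit label is a $(4,1)$-gadget of depth one.

**Lemma 9 (Amplifying concealment).** *Let $j\ge1$ and let $B$ be a positive multiple of $4^j$. From a $(K,R)$-gadget of depth $T$, one can build a*

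$$\Big(1700j^2K,\ \tfrac1{16}B^{1-2^{-j}}R\Big)\text{-gadget}$$

*with depth between $BT$ and $801BT$, and with at most $2^{116B^2}$ times as many states.*

The loss in smoothness is independent of $B$, while concealment grows almost as fast as depth. Appendix B contains the construction and proof.

*Proof of Theorem 7.* Take a $(K,R)$-gadget of depth $T$. Put $\kappa=40\alpha$, $H=2\kappa T$, and $r=1/H$. The MDP starts in the gadget with probability $\kappa r$, and otherwise follows a corridor with no choices. The exits are absorbing and have one action each. The entry probability only sets the scale, since the auditor may query any state.

The nonabsorbing gadget states have total occupancy $\kappa r(1-\gamma^T)\le\kappa rT/H=r/2$. The exits have occupancies $\kappa r\gamma^T(1\pm F(\pi))/2$. Hence

$$\operatorname{dist}(\pi,\pi')\le\frac r2+\frac{\kappa r}{2}\,|F(\pi)-F(\pi')|.\tag{1}$$

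Dividing the range of $F$ into $2\kappa$ intervals of length $1/\kappa$ gives $C(r)\le\log_2(2\kappa)$. Distance greater than $r$ forces $|F(\pi)-F(\pi')|>1/\kappa$. Scaling the weights of (G1) by $\kappa^2$ and applying Lemma 3 gives

$$\sigma(r)\le\kappa^2K.\tag{2}$$

Because $\gamma^T\ge1/2$, an audit at radius $\alpha r$ estimates $F$ within $4\alpha/\kappa=0.1$. Draw a uniform sign $\xi$ and then $\pi\sim\mu_\xi$. By (G2), $\mathbb E[1-\xi F(\pi)]\le0.2$, so Markov's inequality gives $\Pr(\xi F(\pi)>0.1)\ge7/9$. The auditor therefore recovers $\xi$ with probability at least $\frac23\cdot\frac79=\frac12+\frac1{54}$.

For a fixed seed, the transcripts of a $q$-query auditor are assignments to at most $q$ states. Summing (G3) over them bounds the TV distance between the two transcript laws by $q/R$. The probability of recovering $\xi$ is thus at most $\frac12+\frac q{2R}$, and

$$Q(\alpha r)\ge R/27.\tag{3}$$

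Now apply Lemma 9 a total of $k$ times, starting from the one-state gadget. The result has at most $2^{116kB^2}$ states, and

$$B^k\le T\le(801B)^k,\qquad K=4(1700j^2)^k,\qquad R=\big(B^{1-2^{-j}}/16\big)^k.$$

For (a), fix $j$ with $2^{-j}<\eta/2$, fix $k>2/\eta$, and let $B\to\infty$. Then $H=\Theta(B^k)$, $K$ is constant, and $R=\Omega(H^{1-\eta/2})$. The logarithm of the state count is $O(H^{2/k})$.

For (b), take $k=1$ and $B=2^{2^j}$, and let $j\to\infty$. Then $H=\Theta(B)$, $R=B/32$, and $K=O(j^2)$.

For (c), fix $j$ as in (a). Fix $B$ large enough that $1700j^2\le B^{\eta/2}$ and $B^{1-2^{-j}}/16\ge(801B)^{1-\eta/2}$, and let $k\to\infty$. Then $K\le4T^{\eta/2}$, $R\ge T^{1-\eta/2}$, and the state count is $2^{O(k)}=H^{O(1)}$.

In each case, Equations 2 and 3 give the stated bounds for all sufficiently large members of the family. □

## 6 The Largest Audit Cost at Bounded Capacity

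In this section $\mathcal F=\Pi$, $C=C(r)$, and $\Delta$ is the TV diameter of the occupancy set. We use two standard facts (Puterman, 1994). The occupancy set is convex, and every linear functional on it is maximized by a deterministic policy.

A ball of radius $r$ covers a length of at most $2r$ of any segment, so

$$\Delta\le2^{C+1}r.\tag{4}$$

Fix a minimum cover with centers $c_i$. Following Yatracos (1985), call the sets $E_{ij}=\{c_i>c_j\}$ *tests*. There are at most $4^C$ of them. If two occupancies agree within $r$ on every test, their centers satisfy $\mathrm{TV}(c_i,c_j)=(c_i-c_j)(E_{ij})\le3r$. The two occupancies are then within $5r$.

**Theorem 10 (Linear cost at bounded capacity).** *For every finite discounted MDP and every $r>0$,*

$$Q(5r)=O\big((C+1)16^C H\big).$$

By Theorem 7(b), the dependence on $H$ is optimal. The proof uses a Doob transform to direct rollouts toward states where the policy can still affect a test.

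*Proof.* Only states with at least two actions need to be queried. Their total occupancy is maximized by a deterministic policy. Changing that policy's action at every such state moves its occupancy by at least this total in TV. So these states have total occupancy at most $\Delta$ under every policy.

Fix a test $E$. Let $V^+$ and $V^-$ be the maximal and minimal discounted value functions for the reward $g=(1-\gamma)\mathbf 1_E$, and put $\rho=V^+-V^-$. By the Bellman equations, the quantities

$$A^-(s,a)=g(s,a)+\gamma PV^-(s,a)-V^-(s),\qquad A^+(s,a)=V^+(s)-g(s,a)-\gamma PV^+(s,a)$$

are nonnegative, and

$$\rho(s)=A^-(s,a)+A^+(s,a)+\gamma P\rho(s,a).\tag{5}$$

The number $\rho_0=\mathbb E_{\mu_0}\rho$ is the length of the range of $d^\pi(E)$ over $\Pi$, so $\rho_0\le\Delta$. If $\rho_0\le r/2$, the test value is already known within $r/2$.

Otherwise, start at $s$ with probability $\mu_0(s)\rho(s)/\rho_0$. At each state draw $a\sim\pi(\cdot\mid s)$, and then

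- output one with probability $A^-(s,a)/\rho(s)$;
- output zero with probability $A^+(s,a)/\rho(s)$;
- move to $s'$ with probability $\gamma P(s'\mid s,a)\rho(s')/\rho(s)$.

Equation 5 shows that these probabilities sum to one, and that states with $\rho=0$ lead only to such states. By induction, the process is at $s$ at time $t$ with probability $\gamma^t\Pr^\pi(s_t=s)\rho(s)/\rho_0$. Telescoping gives the mean output

$$\frac1{\rho_0}\sum_{t\ge0}\gamma^t\,\mathbb E_\pi A^-(s_t,a_t)=\frac{d^\pi(E)-\mathbb E_{\mu_0}V^-}{\rho_0}.$$

Since $\rho\le1$, a run makes at most $H\Delta/\rho_0$ queries in expectation.

By Hoeffding's inequality, $O((C+1)\rho_0^2/r^2)$ runs estimate $d^\pi(E)$ within $r/2$ with failure probability at most $4^{-C}/6$. By Equation 4, the expected cost over all tests is $O((C+1)16^CH)$. Abort at six times this bound. With probability at least $2/3$, there is no abort and all estimates are accurate. Any occupancy that matches the estimates within $r/2$ is then within $5r$ of $d^\pi$. □

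The same tests extend the converse to stochastic policies.

**Corollary 11 (Stochastic policies in deterministic environments).** *For $\mathcal F=\Pi$ in a layered deterministic MDP, $Q(119r)\le2^{O(C+1)}\sigma(r)^2$.*

*Proof.* Draw a deterministic policy $\tilde\pi$ by sampling from $\pi$ independently at each state, only when that state is queried. Nonabsorbing states are visited at most once, so $\mathbb E\,d^{\tilde\pi}=d^\pi$. By Hoeffding's inequality and Equation 4, the average of $O((C+1)4^C)$ independent such occupancies agrees with $d^\pi$ within $r$ on all tests with probability at least $2/3$. The average is itself an occupancy, so it is then within $5r$ of $d^\pi$.

Apply Theorem 5 to each sampled policy and average the outputs. This adds error at most $114r$. The capacity and index of $\Pi_{\det}$ are at most those of $\Pi$, which gives the query bound. □

## 7 Discussion and Conclusion

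At bounded capacity, the cost of auditing a layered deterministic environment lies between order $\sigma$ and order $\sigma^2$, up to a constant change of resolution. In stochastic environments, the cost can approach its maximum of order $H$ while $\sigma$ stays constant. Corollary 11 shows that randomness in the policy alone cannot produce this gap in a layered deterministic environment. Ruling out hidden branches therefore certifies that a disclosed policy is easy to verify. Under stochastic dynamics, it does not certify that an undisclosed policy is easy to identify.

The upper bounds assume exact optimality, known transitions, and unrestricted computation. We have not proved the converse for cyclic deterministic MDPs or for a random initial state. It also remains open whether a constant index is compatible with cost $\Omega(H)$, or with cost polynomial in the number of states, when capacity is bounded.

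## A Proofs for Deterministic Dynamics

### A.1 Detours, cuts, and occupancy certificates

*Proof of Lemma 4.* Let $e_t=(s_t,a_t)$, for $0\le t\le T$, be the route of $\pi$. View state-action pairs as edges, and let all edges from the last layer end at a formal sink $s_{T+1}$. Give layer $t<T$ the mass $\omega_t=(1-\gamma)\gamma^t$, and put $\omega_T=\gamma^T$. The distance between two deterministic policies is the total mass of the layers where their edges differ.

A *detour* with *span* $J=[i,j]$ is a path from $s_i$ to $s_{j+1}$ that avoids $e_t$ for every $t\in J$. The maximal runs of layers where another route differs from this one are detours. Conversely, detours with disjoint spans can be taken in any combination.

Take weights $w$ for $\pi$ from Lemma 3. The *cost* of a detour is the weight of the states at which it uses an action different from that of $\pi$. Put $\delta=9r/n$.

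**Step 1: capacity limits disjoint detours.** We claim:

> (∗) Detours with pairwise disjoint spans cannot be arranged into $n$ groups, each of total span mass at least $\delta$.

Suppose they can. A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Greedy selection therefore gives at least $e^{n/8}>2^{n/6}>2^C$ words with pairwise distances greater than $n/4$. Each word selects the groups to take. The resulting occupancies are pairwise more than $n\delta/4>2r$ apart, contradicting the definition of $C$.

Consequently, for any set $U$ of layers and any detours with disjoint spans $J_1,J_2,\dots$,

$$\omega(J_i\cap U)\le\delta\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\omega(J_i\cap U)<2n\delta=18r.\tag{6}$$

Indeed, a total of $2n\delta$ would let us greedily form $n$ groups, each with mass in $U$ between $\delta$ and $2\delta$.

**Step 2: cheap detours cover little mass.** Call a detour *cheap* if its cost is less than $1/n$. Let $L$ be the union of the spans of cheap detours, and take a minimal subcover of $L$ by such spans. Order these spans by left endpoint and split them alternately into two families. By minimality, each family is pairwise disjoint.

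In either family, take the $n$ detours of largest span mass, or all of them if there are fewer. Their total cost is less than one. The policy obtained by modifying $\pi$ only along them is thus within $r$ of $\pi$, so their total mass is at most $r$. Every remaining span has mass at most $r/n\le\delta$, and Equation 6 bounds the remaining total by $18r$. Adding the two families gives $\omega(L)\le38r$.

**Step 3: few layers block all large detours.** Let $U$ be the complement of $L$. Call a detour *large* if its span satisfies $\omega(J\cap U)>\delta$. The sets $J\cap U$ for large detours are nonempty intervals of the ordered set $U$.

In an ordered, pairwise disjoint collection of these intervals, alternate members have disjoint full spans. By (∗), the collection has at most $2n-2$ members. For intervals, the minimum size of a hitting set equals the maximum size of a disjoint collection. Hence some $Z\subseteq U$ with $|Z|<2n$ meets the span of every large detour.

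**Step 4: forcing one edge.** Let $i\le t\le j$ with $t\in U$. We find a set $X$ of at most $n\,w(\mathcal S_i\cup\dots\cup\mathcal S_j)$ states such that every path from $s_i$ to $s_{j+1}$ that follows $\pi$ on $X$ uses $e_t$.

Delete $e_t$. Give an edge at $s$ length zero if it is the action of $\pi$, and length $w(s)$ otherwise. Let $x(s)\in[0,\infty]$ be the distance from $s_i$. Every remaining path to $s_{j+1}$ contains a detour whose span includes $t$. That detour is not cheap, so $x(s_{j+1})\ge1/n$.

Draw $\tau$ uniformly from $[0,1/n)$ and set

$$X=\{s\in\mathcal S_i\cup\dots\cup\mathcal S_j:\ x(s)\le\tau<x(s)+w(s)\}.$$

Each $s$ is included with probability at most $nw(s)$, so some $\tau$ meets the size bound. Any path from $s_i$ to $s_{j+1}$ that avoids $e_t$ has an edge $s\to s'$ with $x(s)\le\tau<x(s')$. This edge has positive length, so it departs from $\pi$. Moreover $x(s')\le x(s)+w(s)$, so $s\in X$, as required.

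**Step 5: forcing all of $Z$.** Apply Step 4 on $[0,T]$ to a median $t$ of $Z$. Every consistent route now passes through $s_t$ and $s_{t+1}$. Recurse on $[0,t-1]$ and $[t+1,T]$.

The recursion has at most $\lceil\log_2(2n)\rceil$ levels. The layer intervals within one level are disjoint, so each level adds at most $n\sigma$ states. Let $X_\pi$ be the union of all selected sets.

A policy that agrees with $\pi$ on $X_\pi$ uses $e_t$ for every $t\in Z$, so none of its detours is large. By Equation 6, it differs from $\pi$ on mass less than $18r$ in $U$. It differs on mass at most $38r$ in $L$, for a total of at most $56r$. □

### A.2 Formulas in series

*Proof of Proposition 6.* We use the fact that an OR of $k$ ANDs, each on $k$ separate variables, has bounded-error randomized query complexity $\Omega(k^2)$. This follows from the communication lower bound of Jayram et al. (2003).

A *unit* evaluates this formula in $k^2$ layers, with one two-action state per variable. Single-action states carry the route forward when the current AND has failed or the formula is already true. The unit then follows one of two corridors of length $\ell=\lceil2k^2/r\rceil$, according to the result, and the corridors merge. Place $m$ units in series and set $H=m(k^2+\ell)$.

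The formula layers have total mass at most $mk^2/H\le r/2$. Since $\gamma^H\ge1/4$ and $\ell\ge4k^2$, the corridor layers of each unit have mass between $1/(5m)$ and $1/m$. The $m$ formula values thus determine the occupancy within $r/2$, and $C(r)\le m$.

On every input, some $k$ variables certify the value of a formula. Give weight $2/(rm)$ to the certifying states in each unit. Policies at distance greater than $r$ differ on more than $rm/2$ formula values. Lemma 3 therefore gives $\sigma(r)\le2k/r$.

Given an occupancy estimate, decode each unit by its heavier corridor. Each decoding error contributes at least $1/(10m)$ to the TV error. A successful audit at radius $1/100$ thus recovers at least nine tenths of the values.

Fix any input distribution for one formula. Place the given input in a uniformly random unit, and fill the other units with independent draws from that distribution. A $q$-query auditor recovers the given value with probability at least $0.6$ and queries its unit at most $q/m$ times in expectation. Stopping when this count exceeds $20q/m$ leaves success probability at least $0.55$. Yao's principle and constant amplification give $q/m=\Omega(k^2)$. □

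## B Proof of Lemma 9

### B.1 Construction and size

For $1\le l\le j$, put $B_l=B/4^l$ and $m_l=800\min\{2^l,j\}$. Then

$$\sum_l\frac1{m_l}\le\frac1{400},\qquad\sum_lm_l\le800j^2,\qquad 200B\le N:=\sum_lm_lB_l\le800B,\qquad\sum_lm_lB_l^2\le115B^2.$$

The new gadget has $j$ stages, and stage $l$ has $m_lB_l$ rounds. The gadget maintains a *history* $u$, a string of signs that is initially empty. A round in stage $l$ proceeds as follows.

1. Draw $i$ uniformly from $[B_l]$.
2. Run a separate copy of the old gadget, indexed by $(u,i)$ and called a *probe*. Let $x$ be its exit label.
3. Draw $y\in\{\pm1\}^{B_l}$ with independent coordinates, where $\mathbb Ey_i=x/2$ and all other coordinates are uniform.
4. Append $y$ to $u$, and forget $i$ and $x$.

After all $N$ rounds, the history is *complete*. Each complete history has a depth-three binary tree of seven further copies, called *readouts*. The process runs three of them, branching on their exits, and exits with the majority label.

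All random choices are folded into transitions. The depth is $(N+3)T$, which lies between $BT$ and $801BT$. There are at most $2^{115B^2+1}$ histories, each with at most $\max\{B,7\}$ copies. This proves the size bound.

### B.2 Smoothness at every policy

Fix stationary policies $\pi,\pi'$ on the new gadget. For a copy $c$, let $F_c$ be its mean exit under $\pi$, and let $\Delta_c$ be the difference between its two mean exits. Under $\pi$, a block in stage $l$ has law

$$P(y\mid u)=2^{-B_l}\Big(1+\frac1{2B_l}\sum_iF_{u,i}\,y_i\Big)\ge\tfrac12\,2^{-B_l}.$$

The law $P'$ under $\pi'$ has the same form. Since $\mathrm{KL}\le\chi^2$ and the coordinates of a uniform $y$ are orthonormal,

$$\mathrm{KL}\big(P(\cdot\mid u)\,\|\,P'(\cdot\mid u)\big)\le\frac1{2B_l^2}\sum_i\Delta_{u,i}^2.\tag{7}$$

The mean majority at a complete history is a multilinear map from $[-1,1]^7$ to $[-1,1]$. It is therefore 1-Lipschitz in each coordinate. Writing $P,P'$ also for the laws of the complete history, we get

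$$|F(\pi)-F(\pi')|\le\|P-P'\|_1+\sum_{u\text{ complete}}P(u)\sum_{c\text{ readout at }u}|\Delta_c|.$$

Square this inequality. Bound the first term by Pinsker's inequality, the KL chain rule, and Equation 7. Bound the second by Cauchy–Schwarz. With $P(u)$ denoting the probability of reaching $u$, the result is

$$(F(\pi)-F(\pi'))^2\le\sum_l\frac2{B_l^2}\sum_{u\text{ in stage }l}P(u)\sum_i\Delta_{u,i}^2\;+\;14\sum_{u\text{ complete}}P(u)\sum_{c\text{ readout at }u}\Delta_c^2.$$

The coefficients of the $\Delta_c^2$ depend only on $\pi$, and they sum to $2\sum_lm_l+98\le1700j^2$. In each copy, multiply the weights given by (G1) by that copy's coefficient. The combined weights prove (G1) with constant $1700j^2K$.

### B.3 The priors and their exit labels

Give every probe an independent uniform hidden sign $z_{u,i}$. Call a history a *checkpoint at level $l$* if it ends exactly after stage $l$. The empty history is the checkpoint at level zero. For a checkpoint $v$ at level $l\ge1$, define its score

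$$\Sigma_v(z)=\sum_{(u,y)}\sum_iz_{u,i}\,y_i.$$

The outer sum runs over the blocks $y$ of $v$ in stage $l$, with $u$ the history preceding $y$. The score is linear in the probe signs of that stage, with coefficients in $\{0,\pm1\}$.

To define the new prior for the sign $\xi$, give the empty history the sign $\xi$. Given $z$, propagate signs down the tree of checkpoints, independently across children, with

$$\mathbb E[\xi_v\mid z,\xi_u]=\xi_u\tanh(\Sigma_v/B_l)\tag{8}$$

for each level-$l$ child $v$ of a checkpoint $u$. Each readout at a complete history $v$ receives the hidden sign $\xi_v$. Finally, draw the policy in each copy independently from the old prior for its hidden sign.

To prove (G2), condition on $z$. Each copy is entered at most once. Given the past, its exit therefore matches its hidden sign with probability at least $0.9$. Each round of stage $l$ thus adds to the score a term with conditional mean at least $0.4$ and conditional second moment $B_l$. Chebyshev's inequality for the martingale part shows that the visited checkpoint satisfies

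$$\Pr\big(\Sigma_v/B_l<0.2m_l\big)\le\frac{m_lB_l^2}{(0.2m_lB_l)^2}=\frac{25}{m_l}.$$

Given $z$, the checkpoint signs are independent of the visited history. Outside the displayed event, Equation 8 flips the sign with probability at most $e^{-0.4m_l}\le1/m_l$. The final checkpoint therefore has the wrong sign with probability at most $26\sum_l1/m_l\le0.065$.

The majority of the readouts differs from that checkpoint's sign with probability at most $3(0.1)^2=0.03$. The total error is below $0.1$, which proves (G2).

### B.4 Concealment from every partial assignment

Fix an assignment $\tau$ to $q$ states. We may assume that it has positive probability under at least one of the new priors.

Suppose a copy $c$ has $q_c$ assigned states. As a function of its hidden sign $z_c$, the likelihood of that assignment is proportional to $1+\theta_cz_c$ for some $|\theta_c|\le1$. The old condition (G3) says that $|\theta_c|\le q_c/R$.

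For a checkpoint $u$, consider all copies attached to $u$ or to its extensions. Let $x_u$ be the number of assigned states in these copies, divided by $R$. The likelihood of this part of $\tau$, given $\xi_u$, is proportional to $1+\theta_u\xi_u$ for some $|\theta_u|\le1$. We prove by downward induction that checkpoints at level $l$ satisfy

$$|\theta_u|\le x_u/\lambda_l,\qquad\text{where }\lambda_j=1\text{ and }\lambda_{l-1}=\sqrt{2B_l\lambda_l}.\tag{9}$$

At level $j$, the seven readouts share one sign. Multiplying two likelihoods combines their biases as $(\theta+\theta')/(1+\theta\theta')$, whose absolute value is at most $|\theta|+|\theta'|$. This proves the base case.

Now let $u$ be at level $l-1$. Let $c$ range over the probes of the stage that starts at $u$, and let $v$ range over the child checkpoints. Put $Z=\sum_c|\theta_c|$ and $Y=\sum_v|\theta_v|$. The likelihood given $\xi_u=\xi$ is proportional to

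$$L(\xi)=\mathbb E_z\prod_c(1+\theta_cz_c)\prod_v\big(1+\theta_v\,\xi\tanh(\Sigma_v(z)/B_l)\big).$$

Substitute $\xi z$ for $z$. Since the scores are linear and $\tanh$ is odd,

$$L(\xi)=\mathbb E_{z\sim\nu_\xi}\Phi(z),\qquad\Phi(z)=\prod_v\big(1+\theta_v\tanh(\Sigma_v(z)/B_l)\big)>0,$$

where $\nu_\xi$ is the product law on signs with means $\xi\theta_c$.

For $|\theta|\le1$,

$$\Big|\frac{d}{ds}\ln(1+\theta\tanh s)\Big|\le|\theta|\,\frac{1-\tanh^2s}{1-|\tanh s|}\le2|\theta|.$$

Flipping one $z_c$ changes every score by at most two. It therefore changes $\ln\Phi$ by at most $4Y/B_l$.

Pass from $\nu_-$ to $\nu_+$ one coordinate at a time. After averaging over the other coordinates, $\Phi$ is proportional to $1+tz_c$ for some $t$ with $2\operatorname{artanh}|t|\le4Y/B_l$. Reversing the mean of $z_c$ changes the logarithm of the expectation by at most

$$2\operatorname{artanh}|\theta_ct|\le2|\theta_c|\operatorname{artanh}|t|\le4|\theta_c|Y/B_l,$$

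by convexity of $\operatorname{artanh}$ on $[0,1)$. Summing over $c$ gives

$$|\theta_u|\le\frac12\Big|\ln\frac{L(+)}{L(-)}\Big|\le\frac{2ZY}{B_l}.$$

Write $x_u=x'+x''$, where $x'$ accounts for the probes of this stage and $x''=\sum_vx_v$. Then $Z\le x'$, and the induction hypothesis gives $Y\le x''/\lambda_l$. Using $|\theta_u|\le1$,

$$\theta_u^2\le|\theta_u|\le\frac{2x'x''}{B_l\lambda_l}\le\frac{x_u^2}{2B_l\lambda_l}.$$

This proves Equation 9. Unrolling its recursion yields

$$\log_2\lambda_0=\sum_{l=1}^j2^{-l}\log_2(2B_l)\ge(1-2^{-j})\log_2B-\sum_{l\ge1}2l\,2^{-l}=(1-2^{-j})\log_2B-4.$$

At the empty history, $x_u=q/R$ and $|\theta_u|$ is the ratio bounded in (G3). Hence (G3) holds with parameter $B^{1-2^{-j}}R/16$. □
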